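# Two-moment multi-reference alignment with uniform translations: least squares succeeds where optimal weighting fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the translations in multi-reference alignment are uniform, the first two population moments reveal only the mean and the power spectrum of the signal. This paper asks what the two-moment estimators return in this case. We prove that least-squares moment fitting still recovers a broadband signal of length $L$, up to translation and sign, with squared relative error $O((\sigma^2+\sigma^4)/L)$, where $\sigma^2$ is the noise variance. In large samples, no function of the two empirical moments has a better rate. We then prove that the optimally weighted generalized method of moments (GMM) fails on the same data: for nearly flat spectra and large prime $L$, its error stays above a constant, however weak the noise. Finally, we give a closed-form weighting that has both the efficiency of the GMM and the recovery guarantee of least squares.

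## I. Introduction

In multi-reference alignment (MRA), a signal $x\in\mathbb R^L$ is to be estimated from

$$y_i=R_{s_i}x+\sigma\xi_i,\qquad i=1,\dots,N. \tag{1}$$

Here $R_s$ is the circular translation by $s$, the $s_i$ are drawn from an unknown distribution $\rho$, and $\xi_i\sim\mathcal N(0,I)$, all independently. The noise level $\sigma>0$ is known. The model is a standard simplification of single-particle cryo-electron microscopy (cryo-EM).

For a signal with non-vanishing discrete Fourier transform (DFT), the first two moments of (1) determine the orbit of $x$ when $\rho$ is aperiodic [2]. At the uniform distribution $\bar\rho$ they do not, and the third moment is required [3]. Recent two-moment algorithms for rotation groups likewise rely on non-uniformity [4], [5], and the high-dimensional analyses of the uniform model use the third moment or the full data [6], [7].

Abas, Bendory and Sharon [1] compared two ways of fitting the first two moments: least squares (LS), and Hansen's GMM [8], which weights the residual by the inverse covariance of the moments. They proved that the GMM is asymptotically optimal whenever the moments identify the orbit. They also conjectured that its advantage is large when the weighting matrix is far from the identity. The uniform distribution was set aside as a single point of the simplex. Under an identifiability assumption, the GMM is now known to match maximum likelihood at low signal-to-noise ratio (SNR) [9].

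We ask what the two estimators do at the excluded point. One would expect both to return arbitrary Fourier phases. However, the empirical moments depend on the *histogram* of the translations that were actually drawn, and this histogram is aperiodic. Its aperiodicity is only of order $N^{-1/2}$, like the noise in the moments, but it acts coherently on about $L^2$ entries. This leads to three results.

1. LS recovers the signal under uniform or periodic translations whenever $\sigma^4\ll L$. At $\bar\rho$, its error rate and this threshold are optimal among all functions of the two empirical moments.
2. The optimal weights suppress exactly the fluctuation that carries the phases. The GMM fails at and near $\bar\rho$, even when the noise is arbitrarily weak.
3. Weighting by the covariance *conditional on the translations* has the advantages of both estimators, and it uses only the first two moments.

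The closest work outside MRA concerns weak identification. There the GMM is inconsistent [10] and inadmissible [11], but those results do not separate the optimal weighting from the identity. Han and Phillips [12] showed that many individually uninformative moments can yield consistency when their variance depends on the trial parameter; in MRA it does not. Altonji and Segal [13] found that estimating the weights can make the GMM worse than LS in small samples. The failure proved here persists with exact weights and $N\to\infty$.

Section II defines the estimators. Sections III, IV and V present the three results, and Section VI discusses their scope. The proofs are in the Appendix.

## II. The Moment Estimators

### A. The LS and GMM estimators

For a signal $z$ and a distribution $\mu$ on $\mathbb Z_L$, the first two moments are

$$M(z,\mu)=(M_1,M_2)=\big(C_z\mu,\;C_zD_\mu C_z^T+\sigma^2I\big),$$

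where $C_z$ has columns $R_sz$ and $D_\mu=\operatorname{diag}(\mu)$. Their empirical counterpart is $\hat M=\frac1N\sum_i(y_i,y_iy_i^T)$. We equip pairs of a vector and a symmetric matrix with the Euclidean and Frobenius inner product. Given a positive definite $W_N$, let

$$\hat\theta=(\hat x,\hat\mu)\in\arg\min_{\theta\in\Theta}\big\langle \hat M-M(\theta),\,W_N(\hat M-M(\theta))\big\rangle. \tag{2}$$

The set $\Theta$ is the product of a closed ball, centered at zero and of radius larger than $\|x\|$, with the simplex. All results hold for every global minimizer.

The LS estimator takes $W_N=I$. The GMM estimator [1, Algorithm 1] takes $W_N=\hat S^{-1}$, where $\hat S$ is the sample version of $S=\operatorname{Cov}(y,yy^T)$. The operator $S$ is positive definite because $y$ has a density.

### B. Two sources of fluctuation

Let $\rho_N$ be the normalized histogram of $s_1,\dots,s_N$. Then

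$$\hat M-M(x,\rho)=\big[M(x,\rho_N)-M(x,\rho)\big]+E_N, \tag{3}$$

where $E_N$ has mean zero given the translations. Accordingly $S=S_b+S_w$, where the covariances between and within translations are

$$S_b=\operatorname{Cov}\big(\mathbb E[(y,yy^T)\mid s]\big),\qquad S_w=\mathbb E\operatorname{Cov}\big((y,yy^T)\mid s\big).$$

### C. Notation and assumptions

Let $\omega=e^{2\pi i/L}$, and let $\tilde z_j=L^{-1/2}\sum_tz[t]\omega^{jt}$ be the unitary DFT. Put

$$\tau^2=2\sigma^2+\sigma^4,\qquad \alpha(\mu)=\min_{r\ne0}L\|\mu-R_r\mu\|^2 .$$

Thus $\alpha(\mu)=0$ exactly when $\mu$ is periodic.

**Assumption II.1.** For some $\kappa\ge1$, we have $\kappa^{-1}\le|\tilde x_j|\le\kappa$ for all $j$, and $\rho[s]\le\kappa/L$ for all $s$.

Under this assumption, the SNR $\|x\|^2/(L\sigma^2)$ is of order $\sigma^{-2}$. Since the second moment does not distinguish $x$ from $-x$, we use

$$\operatorname{error}(x,\hat x)=\min_{s,\,\pm}\frac{\|\hat x\pm R_sx\|}{\|x\|}.$$

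## III. Recovery from Two Empirical Moments

### A. The LS estimator

**Theorem III.1 (Recovery).** *Under Assumption II.1, there is a constant $C=C(\kappa)$ such that for every $N\ge CL\log L$, with probability at least $1-C/L$,*

$$\operatorname{error}^2(x,\hat x^{\rm LS})\le C\,\frac{\tau^2}{L+N\alpha(\rho)}. \tag{4}$$

The term $N\alpha(\rho)$ reflects the known benefit of aperiodicity [2]. The term $L$ is present for every distribution. For example, if $\sigma\le1$, the two moments are worth on the order of $L$ perfectly aligned observations even when $\rho=\bar\rho$.

This is consistent with [2], [3]. For fixed $L$ and $\rho=\bar\rho$, the bound does not tend to zero with $N$. It does tend to zero with $L$, provided $\mathrm{SNR}\gg L^{-1/2}$.

### B. A matching lower bound

**Theorem III.2 (Optimality).** *There is an absolute constant $c>0$ such that, for $\rho=\bar\rho$, every sufficiently large odd $L$ and every $\sigma>0$,*

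$$\liminf_{N\to\infty}\ \inf_{\Psi}\ \sup_{x:\,|\tilde x_j|\equiv1}\ \mathbb E\operatorname{error}^2\big(x,\Psi(\hat M)\big)\ \ge\ c\min\Big\{1,\frac{\tau^2}{L}\Big\}.$$

*The infimum is over all measurable functions $\Psi$.*

## IV. The Failure of Optimal Weighting

**Theorem IV.1 (Failure of the GMM).** *There is an absolute constant $\kappa_0>1$ with the following property. For every $\sigma_0>0$ there is $c>0$ such that, for every $\sigma\in(0,\sigma_0]$, every prime $L\ge L_0(\sigma,\sigma_0)$ and every $x$ with $\kappa_0^{-1}\le|\tilde x_j|\le\kappa_0$,*

$$\limsup_{N\to\infty}\ \sup_{\rho:\ N\|\rho-\bar\rho\|^2\le c}\ \mathbb P\big\{\operatorname{error}(x,\hat x^{\rm GMM})\le c\big\}\le e^{-cL}.$$

*The same holds if $\hat S$ is replaced by the exact covariance $S$.*

On the same data the LS error is $O(\sigma/\sqrt L)$, so the GMM is worse by a factor of order at least $\sqrt L/\sigma$. For each $N$, almost every distribution in the supremum is aperiodic, and so satisfies the identification assumption of [1].

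The weighting matrix here is far from the identity. Indeed, $S_b$ has rank less than $L$ and trace of order $L^2$, while $\|S_w\|=O(\tau^2)$ by Appendix H. Hence $S$ has condition number of order at least $L/\tau^2$. The conjecture of [1, Section IV-F] therefore does not extend to nearly uniform distributions.

The mechanism is as follows. At $\bar\rho$, the phases affect only the covariance of (3), and the GMM whitens that covariance. In the limit, its objective has the same distribution at every candidate vector of phases, including the true one.

This observation does not yet locate the minimizer, because whitening also magnifies the neighborhood of the true signal. The proof compares two extreme values of the same order. With $L=2n+1$, the goodness of fit near the true signal is at most about $(\frac32+\sqrt2)n$. Elsewhere it exceeds this value by a constant factor.

## V. Conditional Weighting

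The remedy is to weight by $S_w^{-1}$, which leaves the histogram fluctuation in (3) visible. This inverse is explicit.

> **Algorithm 1: The conditionally weighted (CW) estimator**
>
> **Input:** the moments $\hat M_1,\hat M_2$ and the noise level $\sigma$.
>
> 1. Diagonalize $\hat M_2-\hat M_1\hat M_1^T-\sigma^2I=U\operatorname{diag}(k)U^T$, and replace negative eigenvalues by zero.
> 2. For a residual $r=(r_1,r_2)$, put $r'=U^T(r_2-\hat M_1r_1^T-r_1\hat M_1^T)U$ and
> $$\langle r,W_Nr\rangle=\frac{\|r_1\|^2}{\sigma^2}+\sum_{a,b}\frac{(r'_{ab})^2}{2\sigma^2(k_a+k_b+\sigma^2)}. \tag{5}$$
> 3. Solve (2).

Forming these weights takes $O(NL^2+L^3)$ operations. Forming and inverting $\hat S$ directly takes $O(NL^4+L^6)$.

**Theorem V.1.** *The CW estimator satisfies:*

**A.** (Efficiency) *Suppose that $\rho$ has positive entries, that the two moments determine the orbit of $\theta_0=(x,\rho)$, and that the Jacobian $G_0$ of $M$ at $\theta_0$ is injective on the tangent space of $\Theta$. Then, after alignment, the CW and GMM estimators differ by $o_P(N^{-1/2})$. In particular, CW has the optimal asymptotic covariance $(G_0^TS^{-1}G_0)^{-1}$.*

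**B.** (Recovery) *Under Assumption II.1, for all $N\ge N_0(x,\rho,\sigma)$, it obeys (4) with probability at least $1-C/L$, where $C=C(\kappa)$.*

The algebra behind Part A is Rao's condition for two weightings to give the same linear estimator [14]. A related use in latent-variable models appears in [15], and diagonal approximations of the optimal weights are studied in [16].

## VI. Discussion

The empirical moments of MRA contain information that the population moments do not, and the choice of weights decides whether it is used. The GMM and CW estimators are asymptotically equivalent at every regular point. At the uniform distribution, the first fails and the second attains the optimal two-moment rate.

The results have three limitations. They concern global minimizers of (2), and we do not give a polynomial-time method for finding them. Theorem IV.1 is proved only for nearly flat spectra and large prime $L$, with a constant that we have not optimized. Theorem III.2 concerns two moments only; with higher moments the error tends to zero as $N$ grows.

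A natural next question is whether the sampling fluctuations of uniform viewing directions similarly resolve the ambiguity of the second moment in cryo-EM.

## Appendix

### A. Preliminaries

For a distribution $\mu$, let $g_m(\mu)=\sum_s\mu[s]\omega^{ms}$. Under the parameters $(z,\mu)$,

$$\mathbb E\,\tilde y_m=\tilde z_mg_m(\mu),\qquad \mathbb E\,\tilde y_j\tilde y_k=\tilde z_j\tilde z_k\,g_{j+k}(\mu)+\sigma^21_{\{j+k=0\}}. \tag{6}$$

Let $\mathcal U$ be the set of $u\in\mathbb C^L$ with $|u_j|=1$ and $u_{-j}=\bar u_j$, and let $\mathcal U_+=\{u\in\mathcal U:u_0=1\}$. Products of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. With $\chi_s=(\omega^{js})_j$, each $u\in\mathcal U$ has an expansion $u=\sum_sa_s\chi_s$ with $a$ real and $\|a\|=1$. Define

$$v_m(u)=(u_ju_{m-j})_{j\in\mathbb Z_L},\qquad q_m(u)=\frac1L\sum_ju_ju_{m-j}=\sum_sa_s^2\omega^{ms}.$$

Then

$$\min_{c\in\mathbb C}\|v_m(u)-c\mathbf 1\|^2=L(1-|q_m(u)|^2)=\frac L2\sum_{s,t}a_s^2a_t^2|\omega^{ms}-\omega^{mt}|^2. \tag{7}$$

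We use Bernstein's inequality, Dudley's chaining bound, and the following facts about centered Gaussian processes [17].

- *Concentration.* If all variances are at most $v$, the supremum is sub-Gaussian about its mean with variance proxy $v$. The maximum of $K$ centered variables with this proxy has mean at most $\sqrt{2v\log K}$.
- *Sudakov–Fernique.* If $\mathbb E(X_p-X_{p'})^2\le\mathbb E(Y_p-Y_{p'})^2$ for all $p,p'$, then $\mathbb E\max X\le\mathbb E\max Y$.

We also need a direct consequence of two classical theorems. Related covering bounds appear in [18].

**Lemma A.1.** *Let $\Phi$ be a polynomial map of degree at most three from $\mathbb R^d$ to a Euclidean space. For $0<\delta\le1$, the set of directions $\Phi(\theta)/\|\Phi(\theta)\|$, and each of its subsets, has a $\delta$-net of size at most $(C/\delta)^{Cd}$, with $C$ absolute.*

*Proof.* By Warren's theorem in the form given in [19], any $k\ge d$ polynomials of degree at most three in $d$ variables realize at most $(24ek/d)^d$ sign patterns. Hence the half-spaces $\{\xi:\langle\xi,\Phi(\theta)\rangle>0\}$ have VC dimension $V\le Cd$. By Haussler's theorem [20], their $\epsilon$-packing number in $L^1$ of any probability measure is at most $e(V+1)(2e/\epsilon)^V$. For the standard Gaussian measure, the $L^1$ distance between two such half-spaces is the angle between their normals divided by $\pi$. ∎

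### B. Proof of Theorem III.1

In this subsection, $c$ and $C$ depend only on $\kappa$. The first lemma adapts the Fourier argument used in linearity testing [21].

**Lemma B.1 (Stability).** *For all $z,\mu,\mu'$ with $\alpha(\mu')>0$,*

$$\min_{s,\pm}\|z\pm R_sx\|^2\le2\kappa^6\Big(1+\frac{16}{\alpha(\mu')}\Big)\|M_2(z,\mu)-M_2(x,\mu')\|_F^2 .$$

*Proof.* Let $w=\tilde z/\tilde x$, and let $u\in\mathcal U$ be its vector of phases, with $u_j=1$ if $w_j=0$. By (6),

$$\kappa^4\|M_2(z,\mu)-M_2(x,\mu')\|_F^2\ge J:=\sum_{m,j}\big|w_jw_{m-j}g_m(\mu)-g_m(\mu')\big|^2 .$$

The terms with $m=0$ give $J\ge\sum_j(|w_j|^2-1)^2\ge\|w-u\|^2$.

Next, $|e^{i\vartheta}-1|\le2|be^{i\vartheta}-1|$ for all $b\ge0$. Also, Parseval's identity gives $\sum_m|g_m(\mu')|^2|\omega^{mr}-1|^2=L\|\mu'-R_r\mu'\|^2$. Together with (7), these yield

$$J\ge\frac14\sum_m|g_m(\mu')|^2\min_c\|v_m(u)-c\mathbf 1\|^2\ge\frac{L\alpha(\mu')}8\Big(1-\sum_sa_s^4\Big).$$

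Finally,

$$1-\sum_sa_s^4\ge1-\max_s|a_s|=\frac1{2L}\min_{s,\pm}\|u\pm\chi_s\|^2 .$$

The lemma follows from $\|z\pm R_sx\|\le\kappa(\|w-u\|+\|u\pm\chi_s\|)$. ∎

**Lemma B.2 (The histogram is aperiodic).** *If $N\ge CL\log L$, then with probability at least $1-C/L$,*

$$\|\rho_N\|_\infty\le2\kappa/L,\qquad\alpha(\rho_N)\ge c\,(\alpha(\rho)+L/N).$$

*Proof.* Call $s$ heavy if $\rho[s]\ge1/(2L)$. There are at least $L/(2\kappa)$ heavy indices. By Chernoff's bound, with probability at least $1-1/L$, the first assertion holds and each heavy index is drawn at least $N/(4L)$ times.

Fix $r\ne0$. Greedily choose at least $L/(6\kappa)$ disjoint pairs $\{s,s-r\}$ with $s$ heavy, and condition on the total count of each pair. The differences of the two counts are then independent across pairs.

For a pair with total $T$, the difference $D$ is a sum of $T$ i.i.d., possibly biased, signs. Thus $\mathbb ED^2\ge T$ and $\mathbb ED^4\le C(\mathbb ED^2)^2$, so the Paley–Zygmund inequality gives $\mathbb P\{D^2\ge T/2\}\ge c$. If all totals are at least $N/(4L)$, it follows that $\sum D^2\ge cN$ except with probability $e^{-cL}$. A union bound over $r$ gives $\alpha(\rho_N)\ge cL/N$.

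Now let $X_i=\delta_{s_i}-\rho$, where $\delta_s$ is the point mass at $s$. Then

$$\|\rho_N-\rho\|^2\le\frac2N+\frac1{N^2}\sum_{i\ne i'}\langle X_i,X_{i'}\rangle .$$

The last term has mean zero and variance at most $2\|\rho\|^2/N^2\le2\kappa/(N^2L)$. By Chebyshev's inequality, $\|\rho_N-\rho\|^2\le3/N$ with probability at least $1-2\kappa/L$. On this event, $\sqrt{\alpha(\rho_N)}\ge\sqrt{\alpha(\rho)}-\sqrt{12L/N}$. Combining the two lower bounds proves the lemma. ∎

*Proof of the theorem.* Condition on translations that satisfy Lemma B.2. Let $\Delta=M(\hat\theta)-M(x,\rho_N)$. Since $(x,\rho_N)\in\Theta$, we have $\|E_N-\Delta\|\le\|E_N\|$. Hence

$$\|\Delta\|\le2\sup_{H\in\mathcal D}\langle E_N,H\rangle, \tag{8}$$

where $\mathcal D$ is the set of directions of the cubic map $(\theta,\theta')\mapsto M(\theta)-M(\theta')$.

For any fixed $H=(b,A)$,

$$\langle E_N,H\rangle=\frac\sigma N\sum_i\xi_i^T(b+2AR_{s_i}x)+\frac{\sigma^2}N\sum_i(\xi_i^TA\xi_i-\operatorname{tr}A).$$

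The first term is Gaussian with variance at most $C\sigma^2\|H\|^2/N$, because $\|C_xD_{\rho_N}C_x^T\|\le2\kappa^3$. Applying Bernstein's inequality to the second term, we obtain

$$\mathbb P\big\{|\langle E_N,H\rangle|>C\tau\|H\|(\sqrt{t/N}+t/N)\big\}\le4e^{-t}.$$

Chain along $2^{-k}$-nets of $\mathcal D$. By Lemma A.1, level $k\ge0$ has at most $e^{C(k+1)L}$ links. Taking $t=C'(k+1)L$ at that level and summing gives $\|\Delta\|\le C\tau\sqrt{L/N}$ with probability at least $1-e^{-L}$.

Apply Lemma B.1 with $\mu'=\rho_N$. Since $\alpha(\rho_N)\le4\kappa$ and $\|x\|^2\ge L/\kappa^2$, the squared error is at most $C\tau^2/(N\alpha(\rho_N))$. Lemma B.2 now gives (4). ∎

### C. The Gaussian limit at the uniform distribution

In Appendices C–G, $L=2n+1$ and $m$ ranges over $1,\dots,n$. Unless stated otherwise, $\rho=\bar\rho$. The central limit theorem gives

$$Z_N:=\sqrt N\big(\hat M-M(x,\bar\rho)\big)\overset d\to Z\sim\mathcal N(0,S).$$

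We describe $Z$ in convenient coordinates. Let $\mathcal H_m=\{v\in\mathbb C^L:v_j=v_{m-j}\}$. An invertible linear change of coordinates turns $(y,yy^T)$ into the following blocks:

- $T_0=(\tilde y_0,|\tilde y_0|^2,\dots,|\tilde y_n|^2)$;
- $T_m\in\mathcal H_m$, with entries $\tilde y_j\tilde y_{m-j}/(\tilde x_j\tilde x_{m-j})$ for $j\ne0,m$, and $\tilde y_m/\tilde x_m$ for $j=0,m$;
- $T'_m=(\tilde y_0-\tilde x_0)\tilde y_m$.

In distribution, $y=R_s(x+\sigma\xi)$. The blocks with index $m$ then carry the factor $\omega^{ms}$. Since $s$ is uniform, blocks with different indices are uncorrelated, and the complex blocks have zero pseudo-covariance. The block $T_m'$ is also uncorrelated with $T_m$, because it contains the independent factor $\tilde\xi_0$.

Put $p_j=|\tilde x_j|^2$. The vector $\omega^{-ms}T_m$ has mean $\mathbf 1$, and its entries for different pairs $\{j,m-j\}$ are uncorrelated. The variance for the pair $\{0,m\}$ is $\sigma^2/p_m$. For any other pair $\{j,k\}$ it is $\sigma^2(p_j+p_k+\sigma^2)/(p_jp_k)$, doubled if $j=k$.

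Therefore the blocks of $Z$ are independent, and the block corresponding to $T_m$ is

$$Y_m=\beta_m\mathbf 1+\zeta_m. \tag{9}$$

Here $\beta_m$ and $\zeta_m$ are independent circular complex Gaussians and $\mathbb E|\beta_m|^2=1$. The inverse covariance of $\zeta_m$ is the form $(2\tau^2)^{-1}\sum_j\lambda_{m,j}|v_j|^2$ on $\mathcal H_m$, where

$$\lambda_{m,j}=\frac{(2+\sigma^2)\,p_jp_{m-j}}{p_j+p_{m-j}+\sigma^2}\quad(j\ne0,m),\qquad\lambda_{m,0}=\lambda_{m,m}=(2+\sigma^2)p_m.$$

The inverse covariance of $Y_m$ is then $(2\tau^2)^{-1}\|v\|_m^2$, where

$$\|v\|_m^2=\min_{c\in\mathbb C}\Big\{\sum_j\lambda_{m,j}|v_j-c|^2+2\tau^2|c|^2\Big\}=\sum_j\lambda_{m,j}|v_j|^2-\frac{|\sum_j\lambda_{m,j}v_j|^2}{\sum_j\lambda_{m,j}+2\tau^2}. \tag{10}$$

We write $\langle\cdot,\cdot\rangle_m$ for the associated Hermitian product. It is real on real vectors.

### D. Proof of Theorem III.2

Let $\epsilon^2=c_1\min\{1,\tau^2/L\}$, where $c_1$ is a small absolute constant. Consider signals with $\tilde x=u\in\mathcal U_+$ and $u_j=e^{\pm i\epsilon}$ for $1\le j\le n$. By the Varshamov–Gilbert bound, we can choose $e^{cn}$ of them that differ pairwise in at least $n/8$ signs.

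Each such $u$ is within $\epsilon\sqrt L$ of $\mathbf 1$, and the vectors $\pm\chi_s$ are at mutual distance at least $\sqrt{2L}$. Hence the chosen signals are $c\epsilon\sqrt L$-separated, even up to translation and sign. They all have the same population moments.

For $N>L$, the law of $\hat M$ is absolutely continuous. Prokhorov's theorem states that the central limit theorem holds in total variation once some partial sum has a nonzero absolutely continuous component; see [22] for the multivariate form. As there are finitely many hypotheses, we may therefore replace $Z_N$ by $Z$.

Express $Z$ in the coordinates of Appendix C built from the reference signal with DFT $\mathbf 1$. The laws of the blocks $T_0$ and $T_m'$ do not depend on $u$. By (9), the other blocks are $\beta_mv_m(u)+\zeta_m$, where the law of $\zeta_m$ does not depend on $u$.

Revealing the $\beta_m$ can only increase the Kullback–Leibler divergence. The divergence between two hypotheses is thus at most

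$$\sum_m\frac1{2\tau^2}\sum_j\lambda_{m,j}|v_m(u)_j-v_m(u')_j|^2\le\frac{8n\epsilon^2(L+2+2\sigma^2)}{\tau^2}\le Cc_1n.$$

For small $c_1$ and large $n$, Fano's inequality shows that every test errs with average probability at least $1/2$. The risk is therefore at least $c\epsilon^2$. ∎

### E. Proof of Theorem IV.1

The vectors $\eta_m=Y_m/(\sqrt2\tau)$ are independent standard complex Gaussians in $(\mathcal H_m,\|\cdot\|_m)$. For $u\in\mathcal U$, define

$$e_m(u)=\frac{v_m(u)}{\|v_m(u)\|_m},\qquad F(u)=\sum_m|\langle e_m(u),\eta_m\rangle_m|^2 .$$

Each $F(u)$ has the Gamma$(n,1)$ law, and $F(\pm\chi_su)=F(u)$. Moreover,

$$\sqrt{F(u)}=\max_{b\in\mathbb C^n,\ \|b\|=1}X_{u,b},\qquad X_{u,b}=\operatorname{Re}\sum_m\langle b_me_m(u),\eta_m\rangle_m, \tag{11}$$

and $X$ is a Gaussian process with variance $1/2$.

Let $\mathcal N_\epsilon=\{u\in\mathcal U:\|u-\mathbf 1\|\le\epsilon\sqrt L\}$. The next two lemmas are proved in Appendices F and G. In both, $\sigma$ is fixed as $L\to\infty$, and all $o(\cdot)$ terms are uniform in the signal and the phases.

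**Lemma E.1 (The global maximum).** *There are absolute constants $\kappa_0\in(1,2]$ and $c_0>0$ such that, for $\kappa\le\kappa_0$ and large $L$,*

$$\mathbb E\max_{\mathcal U}\sqrt F\ge(1+2^{-1/2}+2c_0)\sqrt n.$$

**Lemma E.2 (The maximum near the signal).** *Let $\kappa\le2$ and $\sigma\le\sigma_0$. There is $\epsilon=\epsilon(c_0,\sigma_0)>0$ such that, for large prime $L$,*

$$\mathbb E\max_{\mathcal N_\epsilon}\sqrt F\le(1+2^{-1/2}+c_0)\sqrt n.$$

*Proof of the theorem.* First let $\rho=\bar\rho$, and let $W_N\to S^{-1}$ in probability. Put $\Lambda_N(\theta)=\sqrt N(M(\theta)-M(x,\bar\rho))$. The estimator minimizes the $W_N$-norm of $Z_N-\Lambda_N(\theta)$. Comparison with $\theta=(x,\bar\rho)$ gives $\Lambda_N(\hat\theta)=O_P(1)$.

Suppose that $\Lambda_N(z,\mu)$ is bounded. By (6), the quantities

$$\tilde z_0-\tilde x_0,\qquad|\tilde z_m|-|\tilde x_m|,\qquad g_m(\mu) \tag{12}$$

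are $O(N^{-1/2})$. Let $u\in\mathcal U_+$ be the vector of phases of $\tilde z/\tilde x$. Then $\Lambda_N(z,\mu)$ is within $O(N^{-1/2})$ of the linear space

$$\mathcal L(u)=\mathcal L_0\oplus\bigoplus_m\mathbb C\,v_m(u).$$

Here $\mathcal L_0$ is the subspace of the block $T_0$ in which the second coordinate is $2\tilde x_0$ times the first. The components in the blocks $T_m'$ are zero.

Conversely, $u$ and small values of (12) can be prescribed freely within $\Theta$. So bounded subsets of $\mathcal L(u)$ are approximated by values of $\Lambda_N$, uniformly in $u$. It follows that the phase vector $\hat u$ of the estimator minimizes the squared $S^{-1}$-distance from $Z_N$ to $\mathcal L(u)$, up to $o_P(1)$. By Appendix C, this squared distance is $-F(u)$, evaluated at $Z_N$, plus a term free of $u$.

If $\operatorname{error}(x,\hat x)\le\epsilon/(2\kappa^2)$, then some $\pm\chi_s\hat u$ lies in $\mathcal N_\epsilon$, outside an event of vanishing probability. Both maxima of $F$ are continuous functions of $Z$. The portmanteau theorem, the two lemmas and Gaussian concentration therefore give

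$$\limsup_{N\to\infty}\mathbb P\Big\{\operatorname{error}\le\frac\epsilon{2\kappa^2}\Big\}\le\mathbb P\Big\{\max_{\mathcal N_\epsilon}F=\max_{\mathcal U}F\Big\}\le2e^{-c_0^2n/4}.$$

For general $\rho$, apply the Cauchy–Schwarz inequality to the likelihood ratio of the translations. For every event $\mathcal A$,

$$\mathbb P_\rho(\mathcal A)^2\le\mathbb P_{\bar\rho}(\mathcal A)\,\big(1+L\|\rho-\bar\rho\|^2\big)^N\le\mathbb P_{\bar\rho}(\mathcal A)\,e^{cL}.$$

Taking $c$ small proves the theorem. Exact weights are covered as well, because $S$ is continuous in $\rho$. ∎

### F. Proof of Lemma E.1

We combine a truncated second-moment bound with concentration, a device due to Frieze [23].

*1) A scalar inequality.* For $t>1$ and $Q\in[0,1]$, put

$$G_t(Q)=\psi-\log(1+\psi),\qquad\psi=\frac{2(t-1)Q}{1+Q}.$$

Let $t_0=(1+2^{-1/2})^2=\frac32+\sqrt2$. For $t=t_0$ we have $Q=\psi/(1+2\sqrt2-\psi)$. Since $\log(1+\psi)>2\psi/(2+\psi)$ for $\psi>0$,

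$$G_{t_0}(Q)<\frac{\psi^2}{2+\psi}\le Q\qquad(0<Q\le1).$$

The last inequality is equivalent to $(\psi-\sqrt2)^2\ge0$. The ratio $G_t(Q)/Q$, extended by zero at $Q=0$, is jointly continuous. By compactness, we can fix $t>t_0$ such that

$$G_t(Q)\le Q\quad\text{for all }Q\in[0,1]. \tag{13}$$

*2) Random phases.* For $w=\sum_sa_s\chi_s\in\mathcal U_+$, let

$$\mathcal S(w)=\{s:a_s^2>L^{-1/2}\},\qquad Q(w)=\sum_{s\in\mathcal S(w)}a_s^2 .$$

Then $|\mathcal S(w)|\le\sqrt L$. By Parseval's identity, $\sum_m|\sum_{s\notin\mathcal S(w)}a_s^2\omega^{ms}|^2\le\sqrt L$. Thus

$$|q_m(w)|\le Q(w)+L^{-1/8}\quad\text{for all but }L^{3/4}\text{ values of }m. \tag{14}$$

Now let $w$ be uniform on $\mathcal U_+$, and put $a'=a-\mathbf 1/L$. A uniform phase satisfies $\mathbb E\exp\operatorname{Re}(cw_j)\le e^{|c|^2/4}$. With Parseval's identity, this gives

$$\mathbb E\,e^{\langle b,a'\rangle}\le e^{\|b\|^2/(2L)},\qquad b\in\mathbb R^L. \tag{15}$$

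In particular, $\mathbb P\{\mathcal S(w)=\emptyset\}\to1$.

For a fixed set $\mathcal S$, integrate (15) over $b\sim\mathcal N(0,2nI_{\mathcal S})$. The result is

$$\mathbb E\exp(n\|a'_{\mathcal S}\|^2)\le(1-2n/L)^{-|\mathcal S|/2}=L^{|\mathcal S|/2}.$$

We have $Q(w)\le\|a'_{\mathcal S(w)}\|^2+o(1)$. Summing over all sets of size at most $\sqrt L$ therefore gives

$$\mathbb E\,e^{nQ(w)}\le e^{o(n)}. \tag{16}$$

*3) One-point and two-point probabilities.* Write $X_m(u)=\langle e_m(u),\eta_m\rangle_m$, and let

$$\mathcal A_u=\{tn\le F(u)\le tn+1,\ \max_m|X_m(u)|^2\le\log^2n\}.$$

Given $F(u)$, the vector $(|X_m(u)|^2/F(u))_m$ is uniform on the simplex. So the second condition holds with conditional probability $1-o(1)$, and Stirling's formula gives

$$P:=\mathbb P(\mathcal A_u)=e^{-n(t-1-\log t)+o(n)}.$$

Suppose $\mathcal S(u)=\mathcal S(u')=\emptyset$. Apply (14) to $u$, $u'$ and $\bar uu'$. Since $\sum_j|\lambda_{m,j}-1|\le C(\kappa-1)L+O(1)$ with $C$ absolute, the second formula in (10) shows that, for all but $3L^{3/4}$ values of $m$,

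$$|\langle e_m(u),e_m(u')\rangle_m|\le Q:=\min\{1,\ Q(\bar uu')+C(\kappa-1)+o(1)\}.$$

For these $m$, and $\vartheta=(t-1)/(t(1+Q))$,

$$\mathbb E\,e^{\vartheta(|X_m(u)|^2+|X_m(u')|^2)}\le\frac1{(1-\vartheta(1+Q))(1-\vartheta(1-Q))}=\frac{t^2}{1+\psi}.$$

On $\mathcal A_u\cap\mathcal A_{u'}$, the other values of $m$ contribute $o(n)$ to $F(u)+F(u')$. Chernoff's bound and (13) yield

$$\mathbb P(\mathcal A_u\cap\mathcal A_{u'})\le e^{-2\vartheta tn+o(n)}\Big(\frac{t^2}{1+\psi}\Big)^n=P^2e^{nG_t(Q)+o(n)}\le P^2e^{nQ+o(n)}.$$

*4) Conclusion.* Let $V$ be the uniform measure of the set of $u\in\mathcal U_+$ for which $\mathcal S(u)=\emptyset$ and $\mathcal A_u$ occurs. Then $\mathbb EV=(1-o(1))P$. By (16), $\mathbb EV^2\le P^2e^{C(\kappa-1)n+o(n)}$. Hence

$$\mathbb P\{\max F\ge tn\}\ge\frac{(\mathbb EV)^2}{\mathbb EV^2}\ge e^{-C(\kappa-1)n-o(n)}.$$

Gaussian concentration for (11) forces

$$\mathbb E\max\sqrt F\ge\big(\sqrt t-\sqrt{C(\kappa-1)}-o(1)\big)\sqrt n.$$

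Since $t>t_0$, the lemma follows for $\kappa_0$ close enough to one. ∎

### G. Proof of Lemma E.2

We split a net of the index set into a small number of classes. In each class, $X$ is dominated by the sum of a process linear in $b$ and a process linear in the phases.

Here $c$ and $C$ depend only on $\sigma_0$; in particular, $c\le\lambda_{m,j}\le C$. The constants $c_\sigma$ and $C_\sigma$ may depend on $\sigma$, and they affect only $o(\cdot)$ terms. Fix a small $\delta>0$.

For $u\in\mathcal N_\epsilon$, write $u_j=e^{i\phi_j}$ for $1\le j\le n$, with $\phi\in[-\pi,\pi]^n$. Then $\|\phi\|\le C\|u-\mathbf 1\|$. Extend $\phi$ to an odd vector on $\mathbb Z_L$, and put

$$(A_m\phi)_j=\phi_j+\phi_{m-j},\qquad r=\max\{1,\|\phi\|\}.$$

*1) Lower bounds on the norms.* For $\epsilon\le1$ we have $a_0=1-\|u-\mathbf 1\|^2/(2L)\ge1/2$. Keep only the terms of (7) with $s=0$ or $t=0$. By (10),

$$\|v_m(u)\|_m^2\ge cL\sum_sa_s^2|\omega^{ms}-1|^2=c\,\|v_m(u)-\mathbf 1\|^2. \tag{17}$$

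Also, $\|v_m(u)\|_m^2\ge\tau^2/2$ for large $L$. To see this, consider separately the constants of modulus above and below $1/2$ in the minimum in (10).

Let $\gamma=\log^{-2}L$. Since $L$ is prime, for each $s\ne0$ at most $\gamma L/4$ values of $m$ satisfy $|\omega^{ms}-1|\le\gamma$. By Markov's inequality, all but $\gamma L$ values of $m$ satisfy

$$\sum_sa_s^2|\omega^{ms}-1|^2\ge\gamma^2(1-a_0^2)/2.$$

Call these values *regular* for $u$. As $L(1-a_0^2)\ge c\|\phi\|^2$, we obtain

$$\|v_m(u)\|_m\ge c_\sigma\ \text{ for all }m,\qquad\|v_m(u)\|_m\ge c_\sigma\gamma r\ \text{ for regular }m. \tag{18}$$

*2) An affine approximation.* Round $\phi$ toward zero to a vector $\phi^\circ\in\delta^2\mathbb Z^n$. Let $u^\circ\in\mathcal U$ have these phases and $u^\circ_0=u_0$. The vector $\phi^\circ$ has at most $C\epsilon^2\delta^{-4}L$ nonzero entries. We can thus choose $\epsilon=\epsilon(\delta)$ so that $u^\circ$ takes at most $e^{\delta^2n}$ values for large $n$.

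Fix $m$ and $j$, and abbreviate

$$v=v_m(u)_j,\qquad v^\circ=v_m(u^\circ)_j,\qquad\vartheta=(A_m(\phi-\phi^\circ))_j.$$

Then $v=v^\circ e^{i\vartheta}$ and $|\vartheta|\le2\delta^2$. We approximate $v$ in one of two ways.

- If $|v^\circ-1|\le\delta$, use $1+i(\arg v^\circ+\vartheta)$. By Taylor's theorem, the error is at most $2\delta|v-1|$.
- Otherwise, use $v^\circ+i\vartheta$. The error is at most $4\delta^2\le8\delta|v-1|$.

This defines $V_m(\phi)=d_m+iA_m\phi\in\mathcal H_m$, where $d_m$ depends only on $u^\circ$. By (17),

$$\|V_m(\phi)-v_m(u)\|_m\le C\delta\,\|v_m(u)\|_m. \tag{19}$$

For small $\delta$, the bounds (18) therefore hold for $V_m(\phi)$ as well.

For an index $(u,b)$ of (11), put

$$h_m=\frac{b_m}{\|V_m(\phi)\|_m},\qquad X'_{u,b}=\operatorname{Re}\sum_m\langle h_mV_m(\phi),\eta_m\rangle_m.$$

Then $X'_{u,b}$ has variance $1/2$, and (19) gives $\mathbb E(X_{u,b}-X'_{u,b})^2\le C\delta^2$.

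*3) Passing to a net.* The unit vectors $(b_me_m(u))_m$ are directions of the cubic map $(u,h)\mapsto(h_mv_m(u))_m$, which has $O(n)$ real variables. By Lemma A.1, those with $u\in\mathcal N_\epsilon$ have a $\delta$-net, indexed by a set $\mathcal P$ of pairs $(u,b)$, with $\log|\mathcal P|\le Cn\log(1/\delta)$. Chaining below scale $\delta$, and then replacing $X$ by $X'$ on $\mathcal P$, gives

$$\mathbb E\max_{\mathcal N_\epsilon}\sqrt F\le\mathbb E\max_{\mathcal P}X'+C\delta\sqrt{n\log(1/\delta)}. \tag{20}$$

*4) Sparse weights.* Let $f_m$ be a real unit vector in $(\mathcal H_m,\|\cdot\|_m)$ of which $\operatorname{Re}d_m$ is a multiple. Put $\ell_m(\psi)=\langle f_m,A_m\psi\rangle_m$. For $\nu\in\mathbb R_+^n$, define quadratic forms on $\mathbb R^n$ by

$$B_\nu(\psi)=\sum_m\nu_m\|A_m\psi\|_m^2,\qquad\Gamma_\nu(\psi)=\sum_m\nu_m\ell_m(\psi)^2 .$$

We claim that each $(u,b)\in\mathcal P$ admits a vector $\nu$ with at most $2\gamma L$ nonzero entries, all in $L^{-3}\mathbb Z\cap[0,C_\sigma]$, such that

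$$\sum_m\nu_m\|V_m(\phi)\|_m^2\le1,\qquad\|B_\nu-B_{|h|^2}\|_{\rm op}+\|\Gamma_\nu-\Gamma_{|h|^2}\|_{\rm op}=o(r^{-2}). \tag{21}$$

The proof uses Maurey's sampling argument. For irregular $m$, set $\nu_m=|h_m|^2$. Let $b_*$ be the sum of $|b_m|^2$ over regular $m$. If $b_*>0$, draw $K=\lceil\sqrt L\rceil$ regular indices independently with probabilities $|b_m|^2/b_*$. Each draw of $m$ adds $b_*/(K\|V_m(\phi)\|_m^2)$ to $\nu_m$.

Then $\mathbb E\nu=|h|^2$, and the first sum in (21) equals one. By (18), each draw contributes forms of norm at most $C_\sigma/(K\gamma^2r^2)$. By the matrix Hoeffding inequality [24], a sum of $K$ independent symmetric $n\times n$ matrices of norm at most $a$ is within $Ca\sqrt{K\log n}$ of its mean with probability at least $3/4$. So for some outcome, both deviations in (21) are at most

$$C_\sigma\gamma^{-2}r^{-2}\sqrt{(\log n)/K}=o(r^{-2}).$$

Finally, round $\nu$ down to multiples of $L^{-3}$. This changes the forms by $O(L^{-2})$, which is $o(r^{-2})$ because $r^2\le CL$. The claim follows.

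Label each point of $\mathcal P$ by $u^\circ$, $\nu$, $\lfloor\log_2r\rfloor$, and the integers $\lfloor L\ell_m(\phi)\rfloor$ for $m$ in the support of $\nu$. The number of labels is at most

$$e^{\delta^2n+O(\gamma L\log L)}=e^{\delta^2n+o(n)}. \tag{22}$$

*5) Comparison within a class.* Take $(u,b)$ and $(u',b')$ with the same label, and let $\psi=\phi-\phi'$. Then $\|\psi\|\le3\min\{r,r'\}$ and $\Gamma_\nu(\psi)=o(1)$.

Fix $m$ and drop it from the notation, writing $V=V_m(\phi)$ and $V'=V_m(\phi')$. We have the identity

$$\|hV-h'V'\|^2=|b-b'|^2+2\operatorname{Re}\big[\bar hh'\big(\|V\|\|V'\|-\langle V,V'\rangle\big)\big].$$

The real part of the inner bracket satisfies

$$0\le2\big(\|V\|\|V'\|-\operatorname{Re}\langle V,V'\rangle\big)\le\|V-V'\|^2=\|A\psi\|^2 .$$

Since $V$ and $V'$ have the same real part $\operatorname{Re}d$, we also have

$$|\operatorname{Im}\langle V,V'\rangle|=\|\operatorname{Re}d\|\,|\ell(\psi)|\le\|V\|\,|\ell(\psi)|.$$

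Sum over $m$, and use the Cauchy–Schwarz inequality and (21):

$$\begin{aligned}\sum_m\|h_mV_m(\phi)-h_m'V_m(\phi')\|_m^2&\le\|b-b'\|^2+\tfrac12\big(B_{|h|^2}+B_{|h'|^2}\big)(\psi)+2\,\Gamma_{|h'|^2}(\psi)^{1/2}\\&\le\|b-b'\|^2+B_\nu(\psi)+o(1).\end{aligned} \tag{23}$$

Let $\phi^*\in\mathbb R^n$ minimize $\sum_m\nu_m\|V_m(\cdot)\|_m^2$. It can be chosen to depend only on the label. By the Pythagorean theorem and (21), $B_\nu(\phi-\phi^*)\le1$ throughout the class. Consider

$$X''_{u,b}=\operatorname{Re}\langle b,\eta'\rangle+2^{-1/2}\big\langle\xi,B_\nu^{1/2}(\phi-\phi^*)\big\rangle,$$

where $\eta'\in\mathbb C^n$ and $\xi\in\mathbb R^n$ are independent standard Gaussians. Its expected maximum over the class is at most $\sqrt n+\sqrt{n/2}$.

Add to each $X''_{u,b}$ an independent Gaussian of suitable variance $o(1)$. By (23), the resulting increments dominate those of $X'$. The addition costs $o(1)\sqrt{\log|\mathcal P|}=o(\sqrt n)$ in expectation. By the Sudakov–Fernique inequality, the expected maximum of $X'$ over the class is at most $(1+2^{-1/2}+o(1))\sqrt n$.

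*6) Conclusion.* By concentration and (22), maximizing over the labels adds at most $(\delta+o(1))\sqrt n$. Together with (20),

$$\mathbb E\max_{\mathcal N_\epsilon}\sqrt F\le\big(1+2^{-1/2}+C\delta\sqrt{\log(1/\delta)}+o(1)\big)\sqrt n.$$

Choosing $\delta$ small in terms of $c_0$ and $\sigma_0$ completes the proof. ∎

### H. Proof of Theorem V.1

Let $K=M_2-M_1M_1^T-\sigma^2I$, evaluated at the true parameters. For symmetric $A$, consider the polynomial $b^T(y-M_1)+(y-M_1)^TA(y-M_1)$. Its expected conditional variance given $s$ is

$$\sigma^2\|b\|^2+4\sigma^2\operatorname{tr}(AKA)+2\sigma^4\|A\|_F^2. \tag{24}$$

A moment residual $r$ acts on this polynomial as $b^Tr_1+\langle A,\,r_2-M_1r_1^T-r_1M_1^T\rangle$. Dualizing (24) in an eigenbasis of $K$ shows that $\langle r,S_w^{-1}r\rangle$ is given by (5), with population moments in place of empirical ones. Hence $W_N\to W:=S_w^{-1}$ in probability.

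*Proof of efficiency.* Since $M$ is affine in the distribution, $M(x,\delta_s)-M(x,\rho)$ lies in the range of $G_0$. Thus $S_b=G_0HG_0^T$ for some $H\succeq0$, and

$$SWG_0=G_0(I+HG_0^TWG_0).$$

The last factor is invertible, because the left side has full column rank. So $WG_0$ and $S^{-1}G_0$ differ by an invertible right factor, which gives

$$(G_0^TWG_0)^{-1}G_0^TW=(G_0^TS^{-1}G_0)^{-1}G_0^TS^{-1}.$$

By the standard GMM expansion [8], [1, Corollary III.5 and its proof], each aligned estimator minus $\theta_0$ equals the corresponding side applied to $\hat M-M(\theta_0)$, plus $o_P(N^{-1/2})$. ∎

*Proof of recovery.* Both $\|K\|$ and $\|M_1\|^2$ are at most $\|C_xD_\rho C_x^T\|\le\kappa^3$. Therefore (24) gives $\|S_w\|\le C\tau^2$.

Let $\Delta=M(\hat\theta)-M(x,\rho_N)$. As in (8),

$$\sqrt N\,\|W_N^{1/2}\Delta\|\le2\sup_{H\in\mathcal D}\frac{\langle\sqrt NE_N,W_NH\rangle}{\|W_N^{1/2}H\|}.$$

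The right side is continuous in $(\sqrt NE_N,W_N)$, and $\sqrt NE_N\overset d\to\mathcal N(0,S_w)$. Its limit is twice the supremum of a standard Gaussian linear functional over the directions of $W^{1/2}(M(\theta)-M(\theta'))$. By Lemma A.1, chaining and concentration, this supremum is less than $C\sqrt L$ with probability at least $1-e^{-L}$.

For large $N$, it follows that $\|\Delta\|\le C\tau\sqrt{L/N}$ with probability at least $1-2e^{-L}$. Lemmas B.1 and B.2 then give (4), as in Appendix B. ∎
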